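# Worst case risk of the nonparametric MLE of the incubation time distribution for daily data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the error of the nonparametric maximum likelihood estimator (MLE) of the incubation time distribution can be for $n$ observations recorded in days. Suppose that all exposure times equal $k$, that the discretized incubation time lies in $\{1,\dots,m\}$, and that $2\le k\le\min(m,n)$. We show that the maximal pointwise risk of the MLE is of order
$$\min\{(m/n)^{1/2},\ (k/n)^{1/3},\ k\,n^{-1/2}\},$$
up to a logarithmic factor in the upper bound. The minimax risk is of order $(k/n)^{1/2}$ and is attained by a ratio of two counts. So for $m\ge k^2$ the MLE has a cube root rate in the worst case until $n$ reaches $k^4$, and it can miss the minimax rate by a factor $n^{1/8}$. If $m\le k^2$ or $n\le k^4$, the upper bound holds for all exposure distributions on $\{1,\dots,k\}$. Along a sequence of our examples, in which $k$ and $m$ grow, confidence intervals based on the observed Fisher information have coverage tending to zero.

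*AMS subject classifications:* Primary 62G05, 62N01; secondary 62C20, 62G15.

*Keywords:* incubation time, interval censoring, deconvolution, minimax risk, confidence intervals.

## 1. Introduction

The moment at which a person is infected is seldom seen. A case report gives a period of exposure and the day on which symptoms began, and the distribution of the incubation time has to be recovered from these. In the model of [2], [4] and [6], the exposure period is $[0,E]$ and the infection time $I$ is uniform on this interval, given $E$. The incubation time $U$ is independent of $(E,I)$ and has distribution function $F_0$. We take $E$ to be a whole number of days, with $\pi_e=P(E=e)$, and observe $n$ independent copies of $(E,S)$, where $S=\lceil I+U\rceil$.

Let $I'$ be the fractional part of $I$. Then $S=X+Y$, where $Y$ is uniform on $\{0,\dots,E-1\}$, and the discretized incubation time $X=\lceil I'+U\rceil$ has distribution function
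$$G(s)=\bar F_0(s)=\int_{s-1}^sF_0(x)\,dx,\qquad s\in\mathbb Z .$$
Hence
$$P(E=e,\ S=s)=\frac{\pi_e}{e}\{G(s)-G(s-e)\}. \tag{1.1}$$
Let $\mathcal F$ be the set of distribution functions on the positive integers, and $\mathcal F_m$ the subset concentrated on $\{1,\dots,m\}$. The MLE $\hat F_n$ maximizes
$$\ell(F)=\sum_{i=1}^n\log\{F(S_i)-F(S_i-E_i)\} \tag{1.2}$$
over $\mathcal F$. The maximizer need not be unique, and our results hold for every version.

Groeneboom [6, Theorem 1] proves that $\sqrt n(\hat F_n-G)$ is asymptotically normal, with covariance given by the inverse Fisher information. He assumes that $G$ is fixed and charges every day up to $m=M_1+1$, and that $E$ charges every day up to some $M_2>M_1/2$. His Remark 2 contrasts the $\sqrt n$ rate with the cube root rate of the continuous model [5], and his Section 4 derives confidence intervals.

We ask how far these conclusions can be made uniform in $G$ and in the number of days. The answer is expressed by
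$$r(n,m,k)=\min\Bigl\{\Bigl(\frac mn\Bigr)^{1/2},\ \Bigl(\frac kn\Bigr)^{1/3},\ \frac k{\sqrt n}\Bigr\}. \tag{1.3}$$
For $E\equiv k$ and $2\le k\le\min(m,n)$, the maximal pointwise risk of the MLE over $\mathcal F_m$ lies between constant multiples of $r$ and $(\log n)^{3/2}r$. The minimax risk is of order $(k/n)^{1/2}$.

The example behind the lower bound is simple. Let $E\equiv k$, and let
$$G_N\ \text{ be the uniform distribution function on }\ \{1,\ k+1,\ \dots,\ (N-1)k+1\}. \tag{1.4}$$
The observed days $S_i$ are then uniform on $\{1,\dots,Nk\}$. Counting the observations in one residue class modulo $k$ estimates $G_N(t)$ with an error of order $(k/n)^{1/2}$. We show that if $N$ is large, $N\le k$ and $n\ge kN^3$, the MLE makes an error at least of order $\sqrt N$ times this. For $N=k$ and $n=k^4$ the two orders are $n^{-3/8}$ and $n^{-1/4}$.

Inversion of (1.1) by telescoping sums is well known in uniform deconvolution [7], [17]. The reduction to interval censoring by residue classes appears in [8]. For current status data on a grid, Tang, Banerjee and Kosorok [14] describe the passage from the square root to the cube root rate at a smooth distribution function. In our setting the cube root is a defect of the estimator, since the square root rate is attainable throughout.

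Birgé and Massart [1] showed that maximum likelihood can be suboptimal over large classes. Closer to our example is the failure of the restricted MLE of a single normal mean under a tree order [11], [9]. For independent normal observations under a total order, the restriction improves every coordinate [10]. Here the order is total, but the unrestricted estimates are correlated. We are not aware of earlier bounds of the type (1.3).

### 1.1. Outline of the paper

The risk bounds are stated in Section 2. In Section 3 we represent the MLE by a system of $k$ polygonal lines, which is our main tool. Confidence intervals are discussed in Section 4, and the longer proofs are in the appendix. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the supremum norm.

## 2. The nonparametric model

We first determine what can be achieved by any estimator. Let $H=(\sum_e\pi_e/e)^{-1}$ be the harmonic mean of $E$, and define
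$$K_t=\#\{i:E_i\text{ divides }S_i-t\},\qquad 
\tilde F_n(t)=\frac{\#\{i:E_i\text{ divides }S_i-t,\ S_i\le t\}}{K_t},$$
with $\tilde F_n(t)=1/2$ if $K_t=0$.

**Lemma 1.** *For every exposure distribution, every $G$ and every $t$,*
$$\mathbb E\{\tilde F_n(t)-G(t)\}^2\le H/(2n).$$
*If $H\le n$ and $1\le t<m$, then every estimator $T_n$ satisfies $\sup_{G\in\mathcal F_m}\mathbb E|T_n-G(t)|\ge c(H/n)^{1/2}$.*

*Proof.* Summing (1.1) over $s\equiv t\pmod e$ shows that $K_t$ is binomial $(n,1/H)$. It also shows that, given $K_t$, the numerator of $\tilde F_n(t)$ is binomial $(K_t,G(t))$. So the mean squared error is at most $\mathbb E\{2(K_t+1)\}^{-1}\le H/(2n)$.

Next let $G_\pm$ be concentrated on $\{t,t+1\}$, with $G_\pm(t)=\frac12\pm\epsilon$ and $\epsilon=\frac18(H/n)^{1/2}$. The two laws (1.1) differ only where $s=t$ or $s=t+e$. Their $\chi^2$ divergence is $4\epsilon^2/\{H(\frac14-\epsilon^2)\}\le1/(2n)$, and Le Cam's two point inequality gives the lower bound. ∎

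If $E\equiv k$, then $H=k$. The MLE behaves differently.

**Theorem 1.** *Let $E\equiv k$ and $G=G_N$, where $N$ is a multiple of $4$, $N\le k$ and $n\ge kN^3$. Put $t=Nk/2$ and $\tau=(Nk/n)^{1/2}$. There are absolute constants $c,C_1>0$ such that the following holds as $N\to\infty$, uniformly in $k$ and $n$.*

*(i) With probability tending to one,*
$$\max_{s\in\{t-k,\ t-k+1,\ t\}}|\hat F_n(s)-G_N(s)|\ge c\tau .$$

*(ii) If moreover $n\ge C_1kN^3(\log n)^3$, then $P\{\hat F_n(t)\ge G_N(t)+c\tau\}\to1$.*

The next result shows that this example is essentially the worst one.

**Theorem 2.** *Let $n\ge3$, $k\le\min(m,n)$ and $G\in\mathcal F_m$.*

*(i) For every exposure distribution on $\{1,\dots,k\}$, with probability at least $1-C/n$,*
$$\|\hat F_n-G\|\le C(\log n)^{3/2}\min\{(m/n)^{1/2},(k/n)^{1/3}\}.$$

*(ii) If $E\equiv k$, then with probability at least $1-C/n$,*
$$\|\hat F_n-G\|\le C(\log n)^{3/2}\,r(n,m,k).$$

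**Corollary 1.** *Let $n\ge3$, $2\le k\le\min(m,n)$ and $E\equiv k$. Then*
$$c\,r(n,m,k)\le\sup_{G\in\mathcal F_m}\sup_t\mathbb E|\hat F_n(t)-G(t)|\le C(\log n)^{3/2}\,r(n,m,k).$$
*If $m\le k^2$ or $n\le k^4$, the upper bound holds for every exposure distribution on $\{1,\dots,k\}$.*

*Proof.* The upper bounds follow from Theorem 2. Indeed, $r\ge n^{-1/2}$, and the last term in (1.3) can be dropped if $m\le k^2$ or $n\le k^4$.

For the lower bound, write $r=(N^*k/n)^{1/2}$, where $N^*=\min\{m/k,\,(n/k)^{1/3},\,k\}$. If $N^*$ exceeds a sufficiently large absolute constant, apply Theorem 1(i) with $N=4\lfloor N^*/4\rfloor$. Otherwise apply Lemma 1. ∎

**Remark 1.** The condition $M_2>M_1/2$ of [6] says that $m\le2k$, where $k=M_2$. Over all models with exposure times at most $k$, the minimax risk is of order $(k/n)^{1/2}$. For $k\le m\le2k$ the MLE attains this up to logarithms, without any positivity condition, and the factor $2$ can be replaced by any constant. The MLE misses the minimax rate by an unbounded factor as soon as $m/k$, $n/k$ and $k$ all tend to infinity.

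**Remark 2.** The zero masses in (1.4) are not essential. The function $G_N$ arises from the uniform distribution $F_0$ on $\{0,k,\dots,(N-1)k\}$. Spread each atom over an interval of length $\gamma$ to its right. Then mix in, with weight $\gamma$, a uniform incubation time on $[0,Nk]$ and a uniform exposure time on $\{1,\dots,M_2\}$, where $M_2>Nk/2$. All conditions of [6, Theorem 1] now hold.

As $\gamma\downarrow0$, the law of the sample converges in total variation and $\bar F_0\to G_N$ uniformly. So Theorem 1 remains true if $\gamma$ is small enough, depending on $n$. This does not contradict [6], where the model is fixed as $n\to\infty$.

**Remark 3.** The results for $E\equiv k$ also apply to a doubly interval censored model. Let the exposure last one day, and let the day of onset be reported as a window of $k$ days in uniformly random position. The last day of the window is distributed as $X+Y$, and the log likelihood (1.11) of [6] reduces to (1.2) with $E_i=k$.

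## 3. Characterization of the nonparametric maximum likelihood estimator

Let $\hat p_n(j)=\hat F_n(j)-\hat F_n(j-1)$ and $\Delta=\hat F_n-G$. We use the duality conditions of [6, Lemma 2]. They state that, for $j\ge1$,
$$D(j):=\frac1n\sum_{i=1}^n\frac{1\{S_i-E_i<j\le S_i\}}{\hat F_n(S_i)-\hat F_n(S_i-E_i)}\le1,\quad\text{with equality if }\hat p_n(j)>0. \tag{3.1}$$
In particular, $\hat F_n(\max_iS_i)=1$.

In the rest of this section $E\equiv k$. Let $\nu=n/k$, let $n_s$ be the number of $S_i$ equal to $s$, and define
$$\rho(s)=\frac{n_s}{\nu\{\hat F_n(s)-\hat F_n(s-k)\}},\qquad 
\beta(s)=\frac1\nu\sum_{j\ge0}n_{s-jk}-G(s),$$
where $\rho(s)=0$ if $n_s=0$. The variable $\beta(s)$ is a centered and scaled binomial count, and does not involve the MLE. Put
$$\lambda(j)=k\{1-D(j)\}=k-\sum_{s=j}^{j+k-1}\rho(s).$$
Then $\lambda(j)\ge0$, with equality if $\hat p_n(j)>0$.

Let $\alpha$ be a residue class modulo $k$. The intervals $(\hat F_n(s-k),\hat F_n(s)]$, $s\in\alpha$, partition $(0,1]$. Let $v_\alpha$ be the continuous function on $[0,1]$ with $v_\alpha(0)=0$ and slope $1-\rho(s)$ on the interval belonging to $s$. For $0<y<1$, we call $\{s:\hat F_n(s)=y\}$ the *block* at $y$. If it is nonempty, it is a set of consecutive days $\{s_1,\dots,s_2\}$.

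**Lemma 2.** *For $s\in\alpha$,*
$$v_\alpha(\hat F_n(s))=\Delta(s)-\beta(s). \tag{3.2}$$
*At $y\in(0,1)$, the slope of $v_\alpha$ jumps by*
$$\sum_{s\in\alpha,\ \hat F_n(s)=y}\{\lambda(s+1)-\lambda(s)\}. \tag{3.3}$$
*For each block $\{s_1,\dots,s_2\}$ we have $\lambda(s_1)=\lambda(s_2+1)=0$.*

*Proof.* On the interval belonging to $s$, the function $v_\alpha$ increases by $\hat F_n(s)-\hat F_n(s-k)-n_s/\nu$. This also holds if the interval is empty, because then $n_s=0$. Summation gives (3.2).

The jump of the slope at $y$ is the telescoping sum of $\rho(s)-\rho(s+k)$ over the days of $\alpha$ in the block, and $\rho(s)-\rho(s+k)=\lambda(s+1)-\lambda(s)$. Finally, $s_1$ and $s_2+1$ are points of mass of $\hat F_n$. ∎

The following picture may help, although the proofs do not use it. Without monotonicity, (1.2) splits into $k$ multinomial likelihoods, which are maximized by $\tilde F_n$. In the example (1.4) these give $k$ noisy copies of the same distribution function, and the MLE has to keep them ordered. It can flatten their roughness or move them apart. The lower bound says that the outer copies are moved far out, much as the top one of a family of non-colliding Brownian motions is [3].

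## 4. Confidence intervals

The intervals (4.1) of [6] have the form
$$\bigl[\hat F_n(t)-z\,\hat\sigma_n(t)/\sqrt n,\ \ \hat F_n(t)+z\,\hat\sigma_n(t)/\sqrt n\bigr],\qquad z=1.96. \tag{4.1}$$
The variance estimate comes from the inverse of the observed Fisher information for the points of mass of $\hat F_n$. In variational form,
$$\hat\sigma_n^2(t)=\sup\{f(t)^2:\mathcal I_n(f)\le1\},\qquad 
\mathcal I_n(f)=\frac1n\sum_{i=1}^n\Bigl\{\frac{f(S_i)-f(S_i-E_i)}{\hat F_n(S_i)-\hat F_n(S_i-E_i)}\Bigr\}^2,$$
where $f$ runs through the cumulative sums of signed measures of total mass zero on those points.

**Theorem 3.** *Under the conditions of Theorem 1(ii), $P\{\hat\sigma_n^2(t)\le4k\}\to1$. Consequently, the probability that (4.1) contains $G_N(t)$ tends to zero, even if $1.96$ is replaced by critical values $z=o(\sqrt N)$.*

So no fixed critical value makes (4.1) valid for all exposure and incubation time distributions. The proof bounds the supremum over all $f$ that vanish on the nonpositive integers, so adding more days to the information matrix does not help.

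Uniformly valid intervals do exist. By the proof of Lemma 1, the Clopper–Pearson interval for the binomial count $K_t\tilde F_n(t)$, given $K_t$, has at least its nominal coverage for all $n$, $G$ and exposure distributions.

## 5. Conclusion

For a fixed model, rounding to days gives the MLE a $\sqrt n$ rate. In the worst case, for $E\equiv k$ and $m\ge k^2$, this rate sets in only at sample sizes of order $k^4$, up to logarithms. Beyond that point the maximal risk is at least of order $\sqrt k$ times the minimax risk.

These are worst case statements. The least favorable distribution is close to a lattice distribution, and our constants are crude. We make no claim about the size of the effect for smooth incubation time distributions or for the data analyzed in [4] and [6].

Two questions are left open. One is whether the logarithmic factor in Corollary 1 is needed. The other is whether some nondegenerate exposure distribution on $\{1,\dots,k\}$ is worse than $E\equiv k$ when both $m>k^2$ and $n>k^4$.

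## 6. Appendix. Proofs

### Proof of Theorem 1

Note that $\tau\le1/N$, and that the expected count per day is $\mu=\nu/N=\tau^{-2}\ge N^2$. Call $\{(i-1)k+1,\dots,ik\}$ the $i$th *period*, and number its days backwards:
$$s_{i,j}=ik+1-j,\qquad 1\le j\le k .$$
Then $G_N(s_{i,j})=i/N$ for $0\le i\le N$, and $s_{i,k}$ is the $i$th atom of $G_N$. Write
$$x_{i,j}=\hat F_n(s_{i,j}),\qquad \rho_{i,j}=\rho(s_{i,j}),\qquad \xi_{i,j}=n_{s_{i,j}}/\mu .$$
We refer to the residue class of $s_{i,j}$ as class $j$, and denote its polygonal line by $v_j$. The numbers $x_{i,j}$ are nonincreasing in $j$, and $\hat F_n(Nk)=1$.

Partition the rectangle $\{N/4\le i<3N/4,\ 1\le j\le N/2\}$ into $N^2/16$ squares of size $2\times2$. For the square with smallest indices $(i,j)$ and an array $f$, put
$$\square f=f_{i+1,j}-f_{i,j}-f_{i+1,j+1}+f_{i,j+1}.$$

*Step 1: three events.* Let $B=3(\log N/\nu)^{1/2}$, so that $B=o(\tau)$. The following events have probability tending to one.

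- (a) $|\beta(s)|\le B$ for all $s$ in the classes $1,\dots,N$ and $k$.
- (b) $\frac12\le\xi_{i,j}\le2$ for $1\le i,j\le N$.
- (c) $|\square\log\xi|\ge\tau$ for at least half of the squares.

For (a), only $N(N+1)$ variables are involved, and Bernstein's inequality bounds each exceptional probability by $2N^{-3}$. For (b), the exceptional probability is at most $2N^2e^{-\mu/8}$.

For (c), note that $\mu\to\infty$ and that the cell probability $1/(Nk)$ tends to zero. So for any eight distinct cells, the variables $\tau^{-1}\log\xi_{i,j}$ converge jointly to independent standard normal variables. The counts are exchangeable. By Chebyshev's inequality, the fraction of squares with $|\square\log\xi|\ge\tau$ therefore converges in probability to $P\{|N(0,4)|\ge1\}>0.6$.

These statements hold along every admissible sequence $(N,k,n)$, and hence uniformly. From now on we assume (a)–(c) and take $N$ large. In Steps 2–4 we also assume that
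$$\hat p_n(ik+1)>0,\qquad 1\le i<N. \tag{6.1}$$

*Step 2: concavity.* By (6.1), every block lies within one period. For $q\le N$, the days of a block that belong to the classes $1,\dots,q$ form a final segment $\{s',\dots,s_2\}$ of the block, possibly empty. By Lemma 2, the slope of
$$V_q=v_1+\dots+v_q$$
jumps by $-\lambda(s')\le0$ if the segment is nonempty, and does not jump otherwise. So $V_q$ is concave.

Let $h=\max_{1\le i\le N}\Delta(ik)$, which is nonnegative because $\Delta(Nk)=0$, and let $u=h+2B$. We have $\Delta\le h$ everywhere, so (3.2) gives $v_j\le h+B$ for $j\le N$. Since $V_q(0)=0$ and $V_q(1)\ge-qB$, concavity yields
$$-qB\le V_q\le q(h+B)\quad\text{on }[0,1]. \tag{6.2}$$

Take $y=x_{i,N/2}$. For $N/2<j\le N$ we have $y\ge x_{i,j}$, and the slope of $v_j$ is at most one. Hence
$$v_j(y)\le v_j(x_{i,j})+y-x_{i,j}\le\Delta(s_{i,N/2})+B .$$
It follows that
$$-NB\le V_N(y)\le\tfrac N2(h+B)+\tfrac N2\{\Delta(s_{i,N/2})+B\},$$
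so $\Delta(s_{i,N/2})\ge-h-4B$. By monotonicity in $j$,
$$-2u\le x_{i,j}-i/N\le u,\qquad 1\le i\le N,\quad j\le N/2. \tag{6.3}$$

*Step 3: $u\ge\tau/1216$.* We may assume that $u\le\tau/6\le1/(6N)$. Put $d_{i,j}=N(x_{i,j}-x_{i-1,j})$, so that
$$\xi_{i,j}=\rho_{i,j}\,d_{i,j}. \tag{6.4}$$
On the rectangle, (6.3) and (b) give $\frac12\le d_{i,j}\le2$ and $\rho_{i,j}\ge\frac14$. We bound the contributions of the two factors to $\square\log\xi$.

First, by monotonicity in $j$ and (6.3),
$$\sum_{j<N/2}|d_{i,j}-d_{i,j+1}|\le N(x_{i,1}-x_{i,N/2})+N(x_{i-1,1}-x_{i-1,N/2})\le6Nu .$$
Summing over the $N/2$ values of $i$ gives
$$\sum_{\text{squares}}|\square\log d|\le2\cdot\tfrac N2\cdot6Nu=6N^2u. \tag{6.5}$$

Second, by (6.1) the interval $(x_{i-1,1},x_{i,k})$ is nonempty for $2\le i\le N$. On this interval $V_q$ has slope $-T_{i,q}$, where
$$T_{i,q}=\sum_{j\le q}(\rho_{i,j}-1).$$
By concavity, $T_{i,q}$ is nondecreasing in $i$. For $N/4\le i<3N/4$, (6.3) gives $x_{i-1,1}\in[\frac18,\frac78]$. By (6.2), the concave function $V_q$ has oscillation at most $qu$, so its one-sided slopes on $[\frac18,\frac78]$ are bounded by $8qu$ in absolute value.

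Thus for $q\le N/2$, the total variation of $i\mapsto T_{i,q}$ over this range is at most $8Nu$. Since $\rho_{i,j}-1=T_{i,j}-T_{i,j-1}$, the total variation of $i\mapsto\rho_{i,j}$ is at most $16Nu$. Summing over $j\le N/2$ gives
$$\sum_{\text{squares}}|\square\log\rho|\le4\cdot\tfrac N2\cdot16Nu=32N^2u. \tag{6.6}$$

Now (c) and (6.4)–(6.6) imply $N^2\tau/32\le38N^2u$, as claimed.

*Step 4: the error at $t$.* The function $v_1+B$ is concave and nonnegative, and by (3.2) its maximum is at least $h$. Let $y=\hat F_n(t)=\frac12+\Delta(t)$. Since $v_1(y)\ge-B$, we have $\Delta(t)\ge-2B$, so $y\ge\frac14$.

If $y>\frac34$, then $\Delta(t)>\frac14\ge\tau$. Otherwise concavity gives $v_1(y)+B\ge h/4$, and hence $\Delta(t)\ge h/4-2B$. By Step 3 and $B=o(\tau)$, in both cases
$$\Delta(t)\ge c\tau. \tag{6.7}$$

*Step 5: the case where (6.1) fails.* Call $y$ *exceptional* if $y=\hat F_n(ik)=\hat F_n(ik+1)$ for some $1\le i<N$. There is at least one such $y$. Let $W=v_1-v_k$. By (3.2), $W+2B\ge1/N$ at exceptional points, and $W+2B\ge0$ at $0$ and $1$.

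At any other $y\in(0,1)$, the block lies within one period. A day of class $1$ can only be its last day, and a day of class $k$ can only be its first. By Lemma 2, the slope of $v_1$ cannot jump up at $y$, and the slope of $v_k$ cannot jump down. So $W$ is concave on each of the intervals into which the exceptional points divide $[0,1]$, and therefore
$$W(y)+2B\ge\min(y,1-y)/N,\qquad 0\le y\le1 .$$

Let $\Delta^*$ be the maximum in part (i). We may assume that $\Delta^*\le\frac14$. Then $y=\hat F_n(t-k+1)$ lies in $[\frac14,\frac34]$, and (3.2) gives $-v_k(y)\le\Delta^*+B$. The point $y$ also lies in $[\hat F_n(t-k),\hat F_n(t)]$, on which $v_1$ is linear, so $v_1(y)\le\Delta^*+B$. Hence
$$2\Delta^*+4B\ge\frac1{4N}\ge\frac\tau4 .$$
Together with (6.7), this proves (i).

For (ii), apply Theorem 2(i), which is proved independently below, with $m=Nk$. If $C_1$ is large enough, then with probability tending to one
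$$\|\Delta\|<1/(2N). \tag{6.8}$$
This implies (6.1), and hence (6.7). ∎

### Proof of Theorem 2(i)

Put $L=\log n$ and $\nabla_eF(s)=F(s)-F(s-e)$. We write
$$\mathsf h^2(F)=\sum_{e,s}\frac{\pi_e}e\Bigl\{\sqrt{\nabla_eF(s)}-\sqrt{\nabla_eG(s)}\Bigr\}^2$$
for the squared Hellinger distance. The following lemma is a finite dimensional form of the bracketing argument of Wong and Shen [18].

**Lemma 3.** *Let $\mathcal K$ be a fixed set of at most $4n$ positive integers. With probability at least $1-2n^{-2}$, the following holds for all $l\ge1$. If $F\in\mathcal F$ differs from $G$ at exactly $l$ points, all in $\mathcal K$, and $\ell(F)\ge\ell(G)$, then $\mathsf h^2(F)\le16\,lL/n$.*

*Proof.* At the $l$ points, let $F^-$ be $F$ rounded down to a multiple of $n^{-2}$, and let $F^+=F^-+n^{-2}$. Elsewhere let $F^\pm=G$. The function $\bar q(e,s)=F^+(s)-F^-(s-e)$ dominates $\nabla_eF(s)$, and
$$\sum_{e,s}\frac{\pi_e}e\{\bar q(e,s)-\nabla_eF(s)\}\le l\,n^{-2}.$$
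By the Cauchy–Schwarz inequality,
$$\mathbb E\{\bar q(E,S)/\nabla_EG(S)\}^{1/2}\le1-\tfrac12\mathsf h^2(F)+l/n .$$
If $\ell(F)\ge\ell(G)$, then $\prod_i\{\bar q(E_i,S_i)/\nabla_{E_i}G(S_i)\}^{1/2}\ge1$. When $\bar q$ arises from some $F$ with $\mathsf h^2(F)>16\,lL/n$, Markov's inequality bounds the probability of the latter event by $e^ln^{-8l}$.

For given $l$ there are at most $\{4n(n^2+1)\}^l\le n^{5l}$ functions $\bar q$. The total probability is therefore at most $\sum_{l\ge1}n^{-2l}\le2n^{-2}$. ∎

We bound $\sup_s\Delta(s)$ by a level set iteration in the style of Stampacchia [13]. For $b\ge0$, let
$$A_b=\{s:\Delta(s)>b\},\qquad F_b=G+(\Delta-b)_+ .$$

*Step 1: $\ell(F_b)\ge\ell(G)$.* We use the supermodularity of $\ell$, in the sense of [15]. Let $f=\hat F_n$ and $g=G+b$. Over any interval, the increments of $f\vee g$ and $f\wedge g$ lie between the increments of $f$ and $g$, and they have the same sum. By concavity of the logarithm,
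$$\ell(f\vee g)+\ell(f\wedge g)\ge\ell(f)+\ell(g).$$
Now $f\wedge g\in\mathcal F$, so $\ell(f\wedge g)\le\ell(f)$. Also $F_b=(f\vee g)-b\in\mathcal F$, and $\ell$ is unchanged when a constant is added to its argument. This gives the claim.

*Step 2: the iteration.* Suppose that $A_a\subset\mathcal K$, where $\mathcal K$ is a fixed set that satisfies, for some $Q\le4n$,
$$\#\{\mathcal K\cap(j+e\mathbb Z)\}\le Q/e,\qquad 1\le e\le k,\quad j\in\mathbb Z. \tag{6.9}$$
On each class $j+e\mathbb Z$, both $\nabla_eF_b$ and $\nabla_eG$ are probability vectors. If the class meets $A_{b+\delta}$, their total variation distance is at least $\delta$, and so the sum of the squared differences of their square roots is at least $\delta^2$.

For $b\ge a$, at least $e|A_{b+\delta}|/Q$ classes meet $A_{b+\delta}$, by (6.9). On the event of Lemma 3, Step 1 therefore gives
$$\frac{\delta^2|A_{b+\delta}|}Q\le\mathsf h^2(F_b)\le\frac{16L|A_b|}n .$$
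For $\delta=(32QL/n)^{1/2}$ we get $|A_{b+\delta}|\le|A_b|/2$. Since $|A_a|\le4n$, the set is empty after $CL$ steps. Thus
$$\sup_s\Delta(s)\le a+CL^{3/2}(Q/n)^{1/2}. \tag{6.10}$$

*Step 3: two choices of $\mathcal K$.* Since $\hat F_n(m+k)=1$, the function $\Delta$ vanishes outside $\{1,\dots,2m\}$. If $m\le n$, take this set for $\mathcal K$, with $a=0$ and $Q=4m$. This gives the bound $CL^{3/2}(m/n)^{1/2}$, which is trivial if $m>n$.

For the other bound, (3.1) gives $\hat F_n(s)=\sum_{j\le s}\hat p_n(j)D(j)$. This is Turnbull's self-consistency equation [16]: $\hat F_n(s)$ is the average over $i$ of the conditional $\hat F_n$-probabilities of $(-\infty,s]$ given $(S_i-E_i,S_i]$. The $i$th probability is one if $X_i\le s-k$ and zero if $X_i>s+k$. So, if $\mathbb G_n$ is the empirical distribution function of the unobserved $X_i$,
$$\mathbb G_n(s-k)\le\hat F_n(s)\le\mathbb G_n(s+k). \tag{6.11}$$

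Let $a=L(k/n)^{1/3}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\mathbb G_n-G\|\le a/2$ with probability at least $1-C/n$. On this event,
$$A_a\subset\mathcal K=\{s\ge1:G(s+k)-G(s)>a/2\}.$$
The sum of $G(s+k)-G(s)$ over a class $j+e\mathbb Z$ is at most $\lceil k/e\rceil\le2k/e$. So (6.9) holds with $Q=4k/a\le4n$, and (6.10) gives the bound $CL(k/n)^{1/3}$.

For $\sup_s\{-\Delta(s)\}$, take $g=G-b$ in Step 1. Now $f\vee g\in\mathcal F$, and $F_b$ is replaced by $(f\wedge g)+b=G-(-\Delta-b)_+$. In Step 3 use the left inequality of (6.11) and the set $\{s:G(s)-G(s-k)>a/2\}$. The rest is unchanged. ∎

### Proof of Theorem 2(ii)

By part (i), it suffices to prove the bound $CL^{3/2}k/\sqrt n$. Let $C_2$ be a large absolute constant. If $n<C_2k^4L$, this follows from the bound $CL(k/n)^{1/3}$ just obtained. So assume that $n\ge C_2k^4L$.

We need a map that merges nearby coordinates of a vector. We use the proximal map of the pairwise absolute difference penalty, known from the clustered lasso [12].

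**Lemma 4.** *For $\epsilon>0$ and $z\in\mathbb R^k$, let $\psi=\Pi(z)$ minimize*
$$\tfrac12\sum_\alpha(\psi_\alpha-z_\alpha)^2+\epsilon\sum_{\alpha<\gamma}|\psi_\alpha-\psi_\gamma| .$$

*(a) $|\psi_\alpha-z_\alpha|\le(k-1)\epsilon$.*

*(b) If $z_\alpha-z_\gamma\le2\epsilon$, then $\psi_\alpha\le\psi_\gamma$.*

*(c) If $z(y)$ is a Lipschitz function of $y$, then so is $\psi(y)=\Pi(z(y))$. For almost all $y$, the derivative $\psi_\alpha'(y)$ is the mean of $z_\gamma'(y)$ over the cluster $\{\gamma:\psi_\gamma(y)=\psi_\alpha(y)\}$.*

*Proof.* The optimality condition is
$$z_\alpha-\psi_\alpha=\epsilon\sum_{\gamma\ne\alpha}\theta_{\alpha\gamma},$$
where $\theta$ is antisymmetric, $|\theta_{\alpha\gamma}|\le1$, and $\theta_{\alpha\gamma}=1$ if $\psi_\alpha>\psi_\gamma$. This gives (a).

Suppose that $\psi_\alpha>\psi_\gamma$. For any third index $\iota$, either $\theta_{\alpha\iota}=1$ or $\theta_{\gamma\iota}=-1$, so $\theta_{\alpha\iota}\ge\theta_{\gamma\iota}$. Hence $z_\alpha-z_\gamma\ge\psi_\alpha-\psi_\gamma+2\epsilon>2\epsilon$, which proves (b).

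Proximal maps are Lipschitz. Consider the set of $y$ on which the coordinates of $\psi(y)$ have a given ordering, including ties. On this set, the differences $\psi_\alpha-\psi_\gamma$ within a cluster vanish, and the sum of $z_\alpha-\psi_\alpha$ over a cluster is constant. A Lipschitz function has derivative zero almost everywhere on a set where it is constant. There are finitely many orderings, so (c) follows. ∎

*Step 1: splitting the noise.* By (1.1), we may generate $S_i$ by choosing a uniform residue class $\alpha_i$ and an independent uniform $\zeta_i\in(0,1)$, and setting $S_i=\min\{s\in\alpha_i:G(s)\ge\zeta_i\}$. Then $\beta(s)=Z_\alpha(G(s))$ for $s\in\alpha$, where
$$Z_\alpha(x)=\nu^{-1}\#\{i:\alpha_i=\alpha,\ \zeta_i\le x\}-x .$$
For $x\in[j/k,(j+1)/k]$, the count in $Z_\alpha(x)-Z_\alpha(j/k)$ is binomial with mean at most $n/k^2$, and $n/k^2\ge L$. Apply Bernstein's inequality at the multiples of $1/(kn)$, and use monotonicity of the counts between these points. With probability at least $1-C/n$ we get, for all $\alpha$, $j$ and such $x$,
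$$|Z_\alpha(x)-Z_\alpha(j/k)|\le\omega:=C(L/n)^{1/2}.$$
We work on this event, and choose $C_2$ so large that $4k^2\omega\le1$.

Let $b_\alpha$ be the linear interpolant of $Z_\alpha$ at the points $j/k$. Then $|b_\alpha'|\le\eta:=k\omega$ and $|Z_\alpha-b_\alpha|\le2\omega$. Put
$$z_\alpha=v_\alpha+b_\alpha,\qquad \epsilon=2\omega+\eta\|\Delta\| .$$
By (3.2),
$$|z_\alpha(\hat F_n(s))-\Delta(s)|=|b_\alpha(\hat F_n(s))-Z_\alpha(G(s))|\le\epsilon,\qquad s\in\alpha. \tag{6.12}$$
Let $\psi(y)=\Pi(z(y))$. By Lemma 4(a),
$$|\psi_\alpha(\hat F_n(s))-\Delta(s)|\le k\epsilon,\qquad s\in\alpha. \tag{6.13}$$
In particular, $|\psi_\alpha|\le k\epsilon$ at $y=0$ and $y=1$.

*Step 2: an energy inequality.* For $a\ge k\epsilon$, let $\phi_\alpha=(\psi_\alpha-a)_+$. These functions vanish at $0$ and $1$. Consider the block $\{s_1,\dots,s_2\}$ at $y$, and for a day $s$ in it write $f(s)=\phi_\alpha(y)$, where $\alpha$ is the class of $s$.

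On the block, $\Delta$ is nonincreasing. By (6.12) and Lemma 4(b), so is $f$. By Lemma 2, this block contributes
$$-\sum_{s=s_1}^{s_2}f(s)\{\lambda(s+1)-\lambda(s)\}=-\sum_{s=s_1}^{s_2-1}\lambda(s+1)\{f(s)-f(s+1)\}\le0$$
when $\sum_\alpha\int_0^1\phi_\alpha'v_\alpha'$ is integrated by parts. Hence $\sum_\alpha\int\phi_\alpha'v_\alpha'\le0$.

By Lemma 4(c), $\sum_\alpha\phi_\alpha'z_\alpha'=\sum_\alpha(\phi_\alpha')^2$ almost everywhere. Let $J(a)=\#\{\alpha:\max\psi_\alpha>a\}$. Then
$$\sum_\alpha\int(\phi_\alpha')^2\le\sum_\alpha\int\phi_\alpha'b_\alpha'\le\eta\,J(a)^{1/2}\Bigl\{\sum_\alpha\int(\phi_\alpha')^2\Bigr\}^{1/2},$$
so the left side is at most $\eta^2J(a)$.

*Step 3: the iteration.* Since $\int(\phi_\alpha')^2\ge4(\max\phi_\alpha)^2$, Step 2 gives $J(a+\eta)\le J(a)/4$. Starting from $J(k\epsilon)\le k$, we obtain
$$\max_{\alpha,y}\psi_\alpha(y)\le k\epsilon+\eta(1+\log_4k).$$
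The same argument applies to $(-z,-v,-b)$, because $\Pi(-z)=-\Pi(z)$ and both $v$ and the monotonicity of $f$ change sign. It gives the same bound for $-\psi_\alpha$. By (6.13),
$$\|\Delta\|\le2k\epsilon+\eta(1+\log_4k)=k\omega(5+\log_4k)+2k^2\omega\|\Delta\| .$$
Since $2k^2\omega\le\frac12$, this gives $\|\Delta\|\le CL^{3/2}k/\sqrt n$. ∎

### Proof of Theorem 3

With probability tending to one, (6.8) and event (b) in the proof of Theorem 1 both hold. Then $\nabla_k\hat F_n(ik)\le2/N$ and $n_{ik}\ge\mu/2$ for $1\le i\le N$.

If $f(0)=0$, then $f(t)=\sum_{i=1}^{N/2}\nabla_kf(ik)$. By the Cauchy–Schwarz inequality,
$$f(t)^2\le\mathcal I_n(f)\sum_{i=1}^{N/2}\frac{n\{\nabla_k\hat F_n(ik)\}^2}{n_{ik}}\le\frac{4n}{N\mu}\,\mathcal I_n(f)=4k\,\mathcal I_n(f).$$
So $\hat\sigma_n^2(t)\le4k$, and the half-length of (4.1) is at most $2z\tau/\sqrt N=o(\tau)$. By Theorem 1(ii), its center exceeds $G_N(t)$ by at least $c\tau$, with probability tending to one. ∎
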